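\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tp}{\widetilde{p}}

\title{\LARGE\bf Intermittent Links Can Add Resilience: An Exact Criterion for Randomized Consensus of Broadcasting Agents under Deception Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when double-integrator agents can reach safe consensus, or a formation, over a switching undirected network in which colluding malicious agents may falsify everything they send. Agents broadcast real-valued messages to their current neighbors at common instants, know the audience of each broadcast they hear, and have private randomness but no shared keys. The adversary is computationally unbounded but hears only the broadcasts that reach a malicious agent. For every switching signal and every family of possible malicious sets, we give a finite condition on the recurring audiences. If it holds, a detection scheme with one hypothesis per possible malicious set succeeds with probability one from every start time. If it fails, every protocol started late enough fails with probability at least $1/3$ against some attack. The criterion shows that link dropouts can increase resilience. Suppose at most $F$ of $N\ge 3F+1$ agents are malicious and links drop out independently at any rate in $(0,1)$. Then consensus is achievable with probability arbitrarily close to one exactly when the underlying graph is $(F+1)$-connected. For $F\ge2$, some of these graphs admit no solution when their links never fail. Against $F$-local adversaries, in contrast, there are $2F$-robust graphs on which no switching helps.
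\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{obile} robots rarely keep the same neighbors for long. Links come and go with motion, fading and denial-of-service (DoS) attacks, while compromised robots try to pull the team away from its objective. Bahrami and Jafarnejadsani \cite{BJ} treat the two threats together. They argue that $F$ malicious agents can be tolerated once the network is $(F+1)$-connected in a time-averaged sense. No smaller connectivity could work, since $F$ agents would then cut the team in two.

The attackers in \cite{BJ} corrupt only their own actuators. The states reported by one- and two-hop neighbors are taken to be true, and covert attackers, who misreport, are left aside. This paper determines which intermittent networks tolerate attackers who misreport, with randomized protocols allowed. The answer does not depend only on which links recur, and switching links off can improve it. A missing link keeps a broadcast from being overheard, and cooperative agents can use such broadcasts to check one another's reports.

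\textbf{Related work}.
For linear iterations on a static graph, connectivity $F+1$ is the threshold for detecting $F$ malicious agents, and $2F+1$ for identifying them or computing in their presence \cite{PBB,SH}. Trimming rules achieve resilient consensus under robustness conditions \cite{LZKS,DI}, also on time-varying graphs \cite{Sal}. Topology switching has been used to expose stealthy attacks to an observer \cite{Mao}.

Conditions that are tight over all protocols come from Byzantine agreement. Point-to-point links require $N\ge3F+1$ and connectivity $2F+1$ \cite{PSL,Dol,FLM}. Under static local broadcast, Khan, Naqvi and Vaidya \cite{KNV} obtain connectivity $\lfloor3F/2\rfloor+1$ together with minimum degree $2F$. Multicast hypergraphs are characterized in \cite{Rav,KV}. These broadcast and multicast characterizations concern deterministic protocols, for which it is irrelevant whether the adversary overhears a message. Weaker conditions suffice if message authentication is given in advance \cite{VT}, which we do not assume.

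The closest work concerns sending one message between two agents that are known to be honest. Franklin and Wright \cite{FW} discovered that a random multicast gives its receivers a common key, and that $F+1$ neighbor-disjoint paths then suffice. Renault and Tomala \cite{RT} treated general static neighbor networks, and \cite{Sri} studies hypergraphs. Our use of keys comes from \cite{FW}, and Definition~\ref{def:H} is modeled on the conditions of \cite{RT}. Reliable transmission, however, is neither necessary for consensus \cite{KNV} nor sufficient for it \cite{PSL}. To our knowledge, no exact condition for randomized consensus in this model was known, even on a static graph.

We also borrow one-time authentication tags \cite{WC}, the midpoint rule \cite{DLPSW}, banks of fault hypotheses \cite{PBB,KNV}, and the principle that each step should either make progress or expose a fault \cite{BH}. Conditions on triples of fault sets appear in \cite{STV}. Our impossibility proof adapts the coupled executions of \cite{FLM}, whose probabilistic form is studied in \cite{GY}.

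\textbf{Statement of contributions}.
All results assume synchronous broadcasts over undirected links, audiences known to their members, and an adversary that hears only through its own agents.

In Section~\ref{sec:res}, we give a necessary and sufficient condition for resilient consensus from every start time, for arbitrary switching signals and arbitrary families of malicious sets. We then find the sharp connectivity threshold against $F$ malicious agents, for every $N$, when each agent repeatedly has each pair of its neighbors as its only listeners. For $N\ge3F+1$ it is $F+1$, the value sought in \cite{BJ}. We also show that the $F$-local counterpart of that value cannot hold against agents that misreport.

In Section~\ref{sec:det}, we construct a detector without residual thresholds that almost surely never rejects the true hypothesis. It needs known time windows over which the cooperative agents are jointly connected. It needs no knowledge of the graph or of future switching, and the broadcasts that expose a lie may be arbitrarily rare.

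In Section~\ref{Sec:coop}, we close the loop, treat random dropouts, and show that the same condition characterizes randomized binary Byzantine agreement on periodic and static networks. These are feasibility results. The detector keeps one hypothesis per possible malicious set, and its messages grow with time.

\section{Problem Formulation}
\subsection{Preliminaries}
\textbf{Notation.}
The agents are $V=\{1,\dots,N\}$, with $N\ge3$. For a graph $G$ on $V$, $\kappa(G)$ is its vertex connectivity and $G-A$ is the subgraph induced by $V\setminus A$. The graph is $r$-robust if, of any two disjoint nonempty sets, one contains a vertex with at least $r$ neighbors outside that set \cite{LZKS}.

\textbf{Communication topology.}
Messages are exchanged at common instants $t_0<t_1<\cdots$, with $t_s\to\infty$. An undirected graph $G_s$ is active at $t_s$, and $\sigma=(G_s)_{s\ge0}$ is the \emph{switching signal}. It is a signal \emph{on} $G$ if every $G_s$ is a subgraph of $G$. At each instant, every agent $j$ broadcasts one finite real vector, possibly empty. All its current neighbors receive that same vector and know that $j$ sent it.

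The \emph{channel} of this broadcast is the pair $(j,e)$, where the set of \emph{members} $e$ consists of the sender $j$ and its current neighbors. The channel \emph{meets} a set $D$ if $e\cap D\ne\emptyset$. Otherwise it is \emph{hidden from} $D$.

A channel or an edge is \emph{recurrent} if it occurs at infinitely many instants, and $G_\infty$ is the graph of recurrent edges. There are finitely many channels. Hence only recurrent ones occur after some instant, and $\{j,k\}$ is recurrent exactly when $k$ belongs to a recurrent channel of $j$.

\begin{assumption}\label{as:aud}
At each instant, every agent knows the members of each channel to which it belongs.
\end{assumption}

This is the topological part of the two-hop information used in \cite{BJ}. It holds, for example, for a pre-programmed schedule. No report of a state is assumed to be true.

\subsection{System dynamics}
Agent $i$ has scalar position $p_i$ and velocity $v_i$, with
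\begin{equation}\label{eq:dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i .
\end{equation}
We write $\tp_i=p_i-p_i^\star$, where the constants $p_i^\star$ describe the desired formation and vanish for consensus.

Each agent has a private random seed, and the seeds are independent. A \emph{protocol} gives each agent measurable rules for its messages and its input. The message at $t_s$ depends on the agent's initial state, its seed, and its observations before $t_s$. The input on $[t_s,t_{s+1})$ may also depend on its observations at $t_s$. An agent observes only its own state, the messages it receives, and the member sets in Assumption~\ref{as:aud}.

\subsection{Adversary model}
\textbf{Deception attacks.}
The set $A$ of \emph{malicious} agents is an unknown element of a known family $\Z$ of proper subsets of $V$. The other agents are \emph{cooperative} and follow the protocol. The $F$-\emph{total} family consists of all sets of at most $F$ agents. The $F$-\emph{local} family of $G$ consists of the proper subsets $A$ such that each agent outside $A$ has at most $F$ neighbors in $A$.

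One adversary chooses all inputs and messages of the malicious agents. It has unlimited computing power, knows the protocol and the initial states, and may watch all physical trajectories. It may read the messages that reach it at an instant before choosing its own.

\begin{assumption}\label{as:hear}
The adversary learns a broadcast exactly when its channel is not hidden from $A$. It does not see the seeds of cooperative agents.
\end{assumption}

\textbf{Denial-of-service attacks.}
Jamming is absorbed in $\sigma$, which lists the links that actually work. In Section~\ref{sec:res}, $\sigma$ is arbitrary, fixed, and known to the adversary. In Sections~\ref{sec:det} and \ref{Sec:coop}, it may also be random, or chosen on line from what the adversary has learned. In that case $G_s$ is fixed before the messages of instant $t_s$ are drawn.

\subsection{Problem statement}
Fix $\gamma>0$. The \emph{safe interval} $\mathcal S$ is the smallest interval containing the initial values of $\tp_i$ and $\tp_i+2v_i/\gamma$ for all $i\notin A$. For agents that start at rest, it is the range of the cooperative initial values $\tp_i$. An execution \emph{succeeds} if, for all $i,j\notin A$,
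\begin{subequations}\label{eq:goal}
\begin{gather}
\tp_i(t)\in\mathcal S\quad\text{at all times},\label{eq:safe}\\
\lim_{t\to\infty}\big(\tp_i(t)-\tp_j(t)\big)=0,\qquad \lim_{t\to\infty}v_i(t)=0.\label{eq:agree}
\end{gather}
\end{subequations}
The \emph{success probability} of a protocol is the infimum of the probability of \eqref{eq:goal} over $A\in\Z$, initial states and adversary strategies. We ask for which $\sigma$ and $\Z$ it can be made equal to one. In keeping with the uniformity in time sought in \cite{BJ}, we require this from every starting instant.

\section{Network Resilience and Solvability Analysis}\label{sec:res}
Think of $A$ as the true malicious set and of $B$ as a rival explanation of what an agent sees. The following graph records which agents can compare their views despite this ambiguity.

\begin{definition}[Verification graph]\label{def:H}
For $A,B\in\Z$, the graph $H_{A,B}$ has vertex set $V\setminus(A\cup B)$. Two of its vertices are linked if they are adjacent in $G_\infty$, or if both belong to a recurrent channel that is hidden from $A$ or hidden from $B$.
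\end{definition}

\begin{definition}[Witness condition]\label{def:W}
The pair $(\sigma,\Z)$ satisfies the witness condition if the following holds for all $A,B,C\in\Z$, every connected component $L$ of $H_{A,B}$, and every connected component $R$ of $H_{A,C}$. Some agent outside $B\cup C$, called a \emph{witness}, is the sender of a recurrent channel that meets both $L$ and $R$.
\end{definition}

Every agent in $L\cap R$ is a witness, since it belongs to its own channels. Conversely, a witness outside $A$ lies in $L\cap R$, since a sender is adjacent to the other members. Any other witness is a malicious agent that repeatedly addresses $L$ and $R$ at once.

\begin{theorem}[Exact criterion]\label{thm:main}
Let Assumptions~\ref{as:aud} and \ref{as:hear} hold. For every switching signal $\sigma$ and every family $\Z$, the following are equivalent, where protocols may depend on $\sigma$.
\begin{enumerate}[label=(\roman*)]
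\item The witness condition holds.
\item For every starting instant, some protocol has success probability one.
\item For every starting instant, some protocol has success probability greater than $2/3$.
\end{enumerate}
If (i) fails, every protocol started after the last nonrecurrent channel has success probability at most $2/3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We call $\sigma$ \emph{solvable} when these statements hold. The protocol that we construct for (ii) depends on $\sigma$ only through Assumption~\ref{as:aud} and a choice of time windows.

\begin{remark}
Assumption~\ref{as:hear} can be adapted to attackers with better receivers. Let each channel also carry a set of potential listeners, which contains its members and is known to them. Call the channel hidden from $D$ when this larger set misses $D$. Theorem~\ref{thm:main} and its proof then hold word for word.
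\end{remark}

We next identify the most favorable way for a given graph to be intermittent.

\begin{definition}[Selective signal]
A signal on $G$ is selective if every edge of $G$ is recurrent and, for every path $i,j,k$ in $G$, the channel $(j,\{i,j,k\})$ is recurrent.
\end{definition}

Independent dropouts at any rate in $(0,1)$ give a selective signal almost surely. There are also periodic selective signals that keep all of $G$ active for a fraction of the instants as close to one as desired.

If any signal on $G$ is solvable, so is every selective one. Indeed, a link in Definition~\ref{def:H} or a witness in Definition~\ref{def:W} involves a sender and at most two other members, and deleting the remaining members keeps a hidden channel hidden.

\begin{theorem}[Sharp thresholds for $F$-total sets]\label{thm:total}
Let $\Z$ be the $F$-total family, $1\le F<N$, and let $\sigma$ be selective on $G$.
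\begin{enumerate}[label=(\roman*)]
\item If $N\ge3F+1$, then $\sigma$ is solvable if and only if $\kappa(G)\ge F+1$.
\item If $2F+1\le N\le3F$, then $\sigma$ is solvable whenever
\begin{equation}\label{eq:mid}
\kappa(G)>\max\{\lfloor3F/2\rfloor,\;4F-N\}.
\end{equation}
For all such $N$ and $F$, some graph whose connectivity equals the right side carries no solvable signal.
\item If $N\le2F$, no signal is solvable.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:total}.
\end{proof}

For a known periodic schedule, the sufficiency in (i) could also be derived, up to a small error probability, by combining \cite{FW} with \cite{PSL}. That route is not available in (ii).

\begin{proposition}[$F$-local sets]\label{prop:local}
Let $F\ge1$ and let $\Z$ be the $F$-local family of $G$. If $G$ is $(2F+1)$-robust, every signal with $G_\infty=G$ is solvable. Some $2F$-robust graph $G$ carries no solvable signal.
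\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The first assertion agrees with \cite{LZKS,Sal}. The second shows that the $(F+1)$-robustness proposed in \cite{BJ} does not extend to attackers who misreport, whatever the schedule and the protocol.

\section{Detector Design and Attack Detection}\label{sec:det}
From now on, Assumptions~\ref{as:aud} and \ref{as:hear} hold and $A$ is the true malicious set. The instants from the start onward are divided into consecutive finite \emph{windows}, known to all agents.

\begin{assumption}\label{as:win}
In every window, the union of the graphs $G_s-A$ is connected.
\end{assumption}

For windows of length $T$, this is the sampled form of what $(F+1,T)$-connectivity provides in \cite{BJ}. An \emph{epoch} consists of $N-1$ consecutive windows. Epochs are numbered $n=0,1,\dots$.

\subsection{Local records and messages}
During epoch $n$, agent $i$ holds a reference $x_i(n)\in\real$ and a set $\Z_i(n)$ of \emph{live} hypotheses. For each live $B$ and each $m<n$, it also holds a \emph{table} $X_i^B(m)\in\real^{V\setminus B}$, its estimate of the references in epoch $m$ if $B$ is the malicious set. Initially, $x_i(0)$ is the initial value of $\tp_i$ and $\Z_i(0)=\{B\in\Z:i\notin B\}$.

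The \emph{statement} $z_i(n)\in\real^{\ell_n}$ lists $x_i(0),\dots,x_i(n)$, a flag for each hypothesis that equals one if it is live, and all the tables, with zeros for hypotheses that are not live. The length $\ell_n$ is the same for all agents.

At every instant $t_s$ of epoch $n$, a cooperative agent $j$ broadcasts three fields.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item Its statement $z_j(n)$.
\item For each $k\in V$, a fresh \emph{key} $K_{j,s,k}$, an independent standard Gaussian vector in $\real^{1+\ell_{n+1}}$.
\item The copies of this epoch's packets that it holds, as defined below.
\end{enumerate}
Receivers read a missing or ill-formed field (M1) or (M2) as zero, and ignore ill-formed copies. All cooperative members of a channel therefore read the same statement and keys, even from a malicious sender. Keys are never forwarded.

The \emph{packet} of agent $k$ in epoch $n$ consists of $z_k(n)$ and one \emph{tag}
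\begin{equation}\label{eq:tag}
\theta_{j,s,k}=\big\langle K_{j,s,k},\,(1,z_k(n))\big\rangle
\end{equation}
for each broadcast $(j,s)$ of epoch $n-1$ of which $k$ was a member. There are no tags in epoch $0$.

Packets are relayed separately for each $D\in\Z$, live or not. For $i,k\notin D$, the \emph{$D$-copy} of $k$'s packet at $i$ is the packet itself if $i=k$. Otherwise it is the first $D$-copy of that packet that $i$ receives in this epoch from a neighbor outside $D$, with ties broken by index.

A broadcast $(j,s)$ of epoch $n-1$ is \emph{shared} by $i$ and $k$ if both were members of its channel. Agent $i$ knows these broadcasts by Assumption~\ref{as:aud}. A copy of $k$'s packet, with statement $z$, \emph{passes the check} for such a broadcast if it carries the tag $\langle K_{j,s,k},(1,z)\rangle$ for $(j,s)$.

\begin{lemma}[No forgery]\label{lem:forge}
Almost surely, the following holds for all epochs $n$ and all cooperative $i,k$. If a copy of $k$'s packet at $i$ passes the check for a shared broadcast that is hidden from $A$, then its statement is $z_k(n)$.
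\end{lemma}
\begin{proof}
See Appendix~\ref{app:forge}.
\end{proof}

\subsection{Local attack detector}
Let $B\in\Z_i(n)$ and $k\notin B$. A vector in $\real^{\ell_n}$, read as a statement of $k$, is \emph{$B$-compatible for $i$} if it flags $B$ as live and, for every $m<n$,
\begin{itemize}
\item its table for $B$ and epoch $m$ equals $X_i^B(m)$, and
\item its reference for epoch $m$ equals the entry $X_i^B(m)_k$.
\end{itemize}
At the end of epoch $n$, agent $i$ permanently rejects a live hypothesis $B$ if one of the following occurs for some $k\notin B$.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item A statement heard directly from $k$ in this epoch is not $B$-compatible.
\item The $B$-copy of $k$'s packet is missing, or its statement is not $B$-compatible, or it fails the check for some shared broadcast.
\item For some $D$, the $D$-copy of $k$'s packet passes the check for a shared broadcast hidden from $B$, but its statement is not $B$-compatible.
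\end{enumerate}
The remaining hypotheses form $\Z_i(n+1)$. For each of them, $X_i^B(n)_k$ is the epoch-$n$ reference stated in the $B$-copy of $k$'s packet. In particular, $X_i^B(n)_i=x_i(n)$.

The three tests match the three kinds of links in $H_{A,B}$. Test (T1) uses a recurrent edge, (T2) uses a channel hidden from $A$, and (T3) uses a channel hidden from $B$. The agent need not know which channels are hidden from $A$.

\begin{lemma}[No false alarms]\label{lem:sound}
Under Assumption~\ref{as:win}, the following holds almost surely for all $n$ and all cooperative $i,k$. At the end of epoch $n$, the $A$-copy at $i$ is the true packet of $k$. Moreover, $A\in\Z_i(n+1)$ and $X_i^A(n)_k=x_k(n)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sound}.
\end{proof}

A false hypothesis may survive forever. The next lemma shows that surviving hypotheses cannot keep the agents apart. Statements contain whole histories, so a channel that occurs much later still tests the tables of epoch $m$.

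\begin{lemma}[Surviving hypotheses overlap]\label{lem:overlap}
Let Assumption~\ref{as:win} and the witness condition hold. Let $m<m'$ be such that every recurrent channel occurs in one of the epochs $m,\dots,m'-1$, and also in one of the epochs $m+1,\dots,m'$. Suppose no cooperative agent rejects a hypothesis at the end of any of the epochs $m+1,\dots,m'$. Then, almost surely, for all cooperative $i,j$, all $B\in\Z_i(m+1)$ and all $C\in\Z_j(m+1)$, there is $a\notin B\cup C$ with
\begin{equation}\label{eq:overlap}
X_i^B(m)_a=X_j^C(m)_a .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:overlap}.
\end{proof}

\section{Resilient Cooperation}\label{Sec:coop}
Each agent moves to the middle of the values that all its live hypotheses consider safe. After the tests of epoch $n$, it forms
\begin{equation}\label{eq:J}
J_i(n)=\!\!\bigcap_{B\in\Z_i(n+1)}\!\!\Big[\min_{k\notin B}X_i^B(n)_k,\ \max_{k\notin B}X_i^B(n)_k\Big],
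\end{equation}
which contains $x_i(n)$. It takes the midpoint of $J_i(n)$ as $x_i(n+1)$, or keeps its reference if no hypothesis is live. During epoch $n$ it applies
\begin{equation}\label{eq:ctrl}
u_i=-\gamma v_i-\tfrac{\gamma^2}{4}\big(\tp_i-x_i(n)\big).
\end{equation}
Algorithm~\ref{alg} collects these steps. Let $\Delta(n)=\max_{i,j\notin A}|x_i(n)-x_j(n)|$.

\begin{algorithm}[t]
\caption{Agent $i$ in epoch $n$}\label{alg}
\begin{enumerate}[leftmargin=*]
\item Form the statement $z_i(n)$ and the tags \eqref{eq:tag}.
\item Apply \eqref{eq:ctrl}, and broadcast (M1)--(M3) at every instant.
\item At the end of the epoch, run (T1)--(T3) and record the tables of the surviving hypotheses.
\item Set $x_i(n+1)$ to the midpoint of \eqref{eq:J}.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Safety and convergence]\label{thm:alg}
Under Assumptions~\ref{as:aud}--\ref{as:win}, Algorithm~\ref{alg} almost surely has the following properties.
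\begin{enumerate}[label=(\roman*)]
\item Safety \eqref{eq:safe} holds and $\Delta(n)$ is nonincreasing.
\item If the realized signal satisfies the witness condition, then $\Delta(n+1)\le\Delta(n)/2$ for all but finitely many $n$, and \eqref{eq:agree} holds.
\item If, in addition, every recurrent channel occurs in every epoch, then $\Delta(n)\le2^{N|\Z|-n}\Delta(0)$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

Thus, among DoS attacks that respect Assumption~\ref{as:win}, Algorithm~\ref{alg} withstands every one that leaves a solvable signal, without knowing the attack in advance.

\begin{corollary}[Random dropouts]\label{cor:iid}
Let $\Z$ be the $F$-total family, with $F\ge1$ and $N\ge3F+1$. Let each edge of $G$ be active with probability $q\in(0,1)$, independently across edges and instants. If $\kappa(G)\ge F+1$, then for every $\varepsilon\in(0,1)$, Algorithm~\ref{alg} has success probability at least $1-\varepsilon$, with windows that depend only on $N$, $q$ and $\varepsilon$. If $\kappa(G)\le F$, no protocol has success probability above $2/3$.
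\end{corollary}

In \emph{binary Byzantine agreement}, each cooperative agent starts with a bit. All of them must output the same bit, and it must be one of their inputs.

\begin{corollary}[Exact agreement]\label{cor:BA}
Let $\sigma$ be periodic, for example constant. If the witness condition holds, binary Byzantine agreement can be reached in bounded time with probability one. Otherwise, no protocol reaches it with worst-case probability above $2/3$.
\end{corollary}
\begin{proof}[Proofs]
See Appendix~\ref{app:cor}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
Both examples use the $F$-total family and the graph $G_{N,d}$, which consists of a clique on $N-1$ agents and one further agent $l$ adjacent to $d\le N-2$ of them. Its connectivity is $d$. We take $F+1\le d\le2F-1$, so $F\ge2$.

Split the neighbors of $l$ into a set $A$ of size $d-F$ and a set $B$ of size $F$. Put $C=A\cup\{l\}$, $L=\{l\}$ and $R=V\setminus C$. Then $A,B,C\in\Z$. Every channel that meets $L$ has its sender in $B\cup C$, so $L$ and $R$ have no witness.

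If the links never fail, a channel containing $l$ and another agent outside $A\cup B$ contains the whole clique. It meets both $A$ and $B$, so $L$ is a component of $H_{A,B}$. The constant signal is therefore not solvable, even with randomization. By the note at the end of Appendix~\ref{app:main}, the same sets defeat every deterministic protocol under every signal on $G_{N,d}$.

\textbf{Example 1}.
Let $N\ge3F+1$ and $d=F+1$. Every selective signal is solvable by Theorem~\ref{thm:total}(i), and Corollary~\ref{cor:iid} applies at an arbitrarily small positive dropout rate. Neither private randomness nor intermittency alone makes this network resilient, but together they do. The smallest case is $F=2$, $N=7$, $d=3$.

\textbf{Example 2}.
Let $F=3$, $N=9$ and $d=5$. Condition \eqref{eq:mid} holds, so every selective signal is solvable. The minimum degree is below the value $2F$ required in \cite{KNV}. Since $N=3F$, even reliable point-to-point links between all pairs would not suffice on their own.

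\section{Conclusions}
With known audiences and an adversary that hears only through its own agents, the witness condition decides whether resilient consensus is possible from every start time. Under random dropouts and with $N\ge3F+1$, connectivity $F+1$ is necessary and sufficient, even against agents that falsify everything they send. For $F$-local sets, robustness $2F+1$ remains necessary in the worst case. We have not addressed agents that know only their own links, or how to attain the criterion at a cost polynomial in $N$ and $F$.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
(i)$\Rightarrow$(ii).
Fix $A\in\Z$. The members of a recurrent channel hidden from $A$ are connected through its sender in $G_\infty-A$. Hence $H_{A,A}$ and $G_\infty-A$ have the same components. Apply the witness condition with $B=C=A$. The witness is outside $A$, so it lies in both components, and $G_\infty-A$ is connected. Choose windows in each of which every recurrent edge occurs. Assumption~\ref{as:win} then holds for every $A\in\Z$, and Theorem~\ref{thm:alg} gives (ii).

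(ii)$\Rightarrow$(iii) is immediate.

It remains to prove the last sentence of the theorem, which gives (iii)$\Rightarrow$(i). Let $L$ and $R$ be components of $H_{A,B}$ and $H_{A,C}$ without a witness. They are disjoint. Fix a protocol that starts after the last nonrecurrent channel.

\emph{Step 1: three coupled worlds.}
Consider worlds $w\in\{*,0,1\}$ with malicious sets $A_*=A$, $A_0=B$ and $A_1=C$. For each $k\notin A_w$, create a replica $(k,w)$ that runs the protocol of agent $k$. Identify
\[
(k,*)=(k,0)\ \text{ for }k\in L,\qquad (k,*)=(k,1)\ \text{ for }k\in R .
\]
Distinct replicas have independent seeds, and all start at rest. The replicas of world $1$ start at $\tp=1$ and all others at $\tp=0$. Since $L\cap R=\emptyset$, every replica of world $0$ starts at $0$.

For a broadcast on channel $(j,e)$, define a set of worlds $U(e)$. It always contains $*$. It contains $0$ if $e$ meets $L$, and $1$ if $e$ meets $R$. We claim that the existing replicas $(j,w)$ with $w\in U(e)$ all coincide.
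\begin{itemize}
\item Suppose $0\in U(e)$ and both $(j,*)$ and $(j,0)$ exist. Then $j\notin A\cup B$, and $j$ is in $L$ or adjacent to $L$. So $j\in L$, and the two replicas are identified.
\item The same argument applies to worlds $*$ and $1$.
\item If $0,1\in U(e)$, then $(j,0)$ and $(j,1)$ cannot both exist, because $j$ would be a witness.
\end{itemize}

In every world of $U(e)$, let the message on this channel be the output of that common replica, or empty if there is none. In a world $w\notin U(e)$, let it be the output of $(j,w)$, or empty if $j\in A_w$. Each replica $(k,w)$ receives the messages of world $w$. This is consistent with the identifications, because $0\in U(e)$ whenever $e$ contains an agent of $L$, and likewise for $1$ and $R$. Messages depend only on earlier observations, so the joint process is defined by induction on the instants.

\emph{Step 2: each world is an admissible execution.}
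Fix $w$, and call a replica \emph{foreign} if it does not belong to world $w$. The adversary $A_w$ runs all foreign replicas itself, with seeds that it draws. Each message that its agents must send in world $w$ is empty or the output of a foreign replica. So it can produce world $w$, provided it knows every message that a foreign replica receives.

The only case to check is that a foreign replica $(k,w')$ receives the output of a replica $(j,w)$ on a channel $(j,e)$. Either $(j,w)=(j,w')$, or $w'\in U(e)$ and $(j,w)$ is the common replica of Step~1. A replica of $j$ that belongs to two worlds has both of them in $U(e)$, since $j\in e$ then lies in $L$ or $R$. In both cases, therefore, $w,w'\in U(e)$. We show that the channel is not hidden from $A_w$, so that the adversary hears the message. Suppose it is hidden.

If $w=*$, assume by symmetry that $w'=0$. The channel meets $L$ and is hidden from $A$. Thus $k\notin A$, and $k\notin B$ because $(k,0)$ exists. Definition~\ref{def:H} gives $k\in L$. Then $(k,0)=(k,*)$ is not foreign, a contradiction.

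If $w=0$, the channel meets $L$ and is hidden from $B$. By Definition~\ref{def:H}, all its members outside $A$ lie in $L$. It therefore misses $R$, which forces $w'=*$. Then $k\notin A$, so $k\in L$, and $(k,*)=(k,0)$ is not foreign. This is again a contradiction. The case $w=1$ is symmetric.

Hence world $w$ has the law of an execution against an admissible adversary with malicious set $A_w$.

\emph{Step 3: the three worlds cannot all succeed.}
If world $0$ succeeds, the replicas shared by worlds $*$ and $0$ stay at $0$, because the safe interval of world $0$ is $\{0\}$. If world $1$ succeeds, those shared by worlds $*$ and $1$ stay at $1$. Then \eqref{eq:agree} fails in world $*$. The three failure probabilities thus sum to at least one, and one of them is at least $1/3$. \hfill$\square$

\emph{Note.}
Against a deterministic protocol, the adversary can run all replicas itself, so Step~2 needs no overhearing. Steps~1 and 3 use only the following facts. The sets $L\subseteq V\setminus(A\cup B)$ and $R\subseteq V\setminus(A\cup C)$ are nonempty and have no witness. The neighbors of $L$ lie in $L\cup A\cup B$, and those of $R$ lie in $R\cup A\cup C$.

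\section{Proof of Theorem~\ref{thm:total}}\label{app:total}
\emph{The verification graphs are connected.}
Let $\kappa(G)\ge F+1$, and let $i,k\notin A\cup B$ be nonadjacent in $G$. By Menger's theorem, they are joined by $F+1$ internally disjoint paths. Give each vertex weight one for membership in $A$ and one more for membership in $B$. The total weight is at most $2F$, so some path has weight at most one.

That path has at most one vertex $j$ in $A\cup B$, and $j\notin A\cap B$. If $j$ exists, the channel consisting of $j$ and its two neighbors on the path is recurrent. It is hidden from $A$ or from $B$, so it links those two neighbors. Hence $H_{A,B}$ is connected.

Only the sets
\[
L=V\setminus(A\cup B),\qquad R=V\setminus(A\cup C)
\]
thus need a witness. They have one unless they are disjoint, that is, unless $V=A\cup B\cup C$.

\emph{Part (i).}
If $N\ge3F+1$, three sets of size at most $F$ do not cover $V$. This proves sufficiency. If $\kappa(G)\le F$, then $G-A$ is disconnected for some $A\in\Z$, and the witness condition fails by the first paragraph of Appendix~\ref{app:main}.

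\emph{Part (ii).}
Condition \eqref{eq:mid} implies $\kappa(G)\ge F+1$, so we may assume $V=A\cup B\cup C$. Put $S=V\setminus(B\cup C)$. The sets $L,R,S$ are disjoint, and each has at least $p:=N-2F\ge1$ elements. Every other agent lies in at least two of $A,B,C$. Counting memberships gives
\begin{equation}\label{eq:count}
2N-(|L|+|R|+|S|)\le3F .
\end{equation}
An agent of $S$ with neighbors in both $L$ and $R$ is a witness, because $\sigma$ is selective. Suppose there is none. Partition $S$ into a set $S_1$ with no neighbor in $L$ and a set $S_2$ with no neighbor in $R$.

If $S_2$ is empty, $V\setminus(S\cup L)$ is a vertex cut of size at most $N-2p=4F-N$. The case of empty $S_1$ is symmetric. Otherwise $V\setminus(S_1\cup L)$ and $V\setminus(S_2\cup R)$ are both vertex cuts. By \eqref{eq:count}, one of them has size at most $\lfloor3F/2\rfloor$. Each case contradicts \eqref{eq:mid}.

For sharpness, we delete vertex-disjoint complete bipartite graphs from the complete graph. The resulting connectivity is $N$ minus the number of vertices of the largest deleted graph. We use two partitions of $V$ into sets $L,R,S,O$, both with $|O|=F-p$.
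\begin{itemize}
\item Let $|S|=|R|=p$ and $|L|=F$, and delete all edges between $S$ and $R$. The connectivity is $4F-N$. Take $A=S\cup O$, $B=R\cup O$ and $C=L$.
\item Let $|L|=|R|=p$ and $|S|=F$. Split $S$ into $S_1$ and $S_2$ of sizes $\lceil F/2\rceil$ and $\lfloor F/2\rfloor$. Delete all edges between $S_1$ and $L$ and between $S_2$ and $R$. The connectivity is $\lfloor3F/2\rfloor$. Take $A=S$, $B=R\cup O$ and $C=L\cup O$.
\end{itemize}
In both cases, $L$ and $R$ are the vertex sets of $H_{A,B}$ and $H_{A,C}$. A witness would have to lie in $S$ and be adjacent to both, and no agent does.

\emph{Part (iii).}
Take $A=\emptyset$ and partition $V$ into nonempty sets $B,C$ of size at most $F$. No agent lies outside $B\cup C$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}
Let $G_\infty=G$. The neighbors of an agent of $L$ that lie outside $L$ belong to $A\cup B$, so there are at most $2F$ of them. The same holds for $R$. If $G$ is $(2F+1)$-robust, $L$ and $R$ must therefore intersect, which gives a witness.

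For the second assertion, start from a clique on $16F^2$ agents and attach four \emph{arms}. Each arm has $2F$ inner agents and $F$ outer agents. Join each inner agent to $2F$ clique agents, using every clique agent exactly once. Join each outer agent to all inner agents of its arm. Finally, add an agent $l$ joined to the outer agents of arms 1 and 2, and an agent $r$ joined to those of arms 3 and 4.

The clique is $2F$-robust, and adding a vertex with at least $2F$ neighbors preserves $2F$-robustness \cite[Thm.~5]{LZKS}. So the graph is $2F$-robust.

Let $A$ be the union of arms 1 and 3, let $B$ be arm 2, and let $C$ be arm 4. These sets are $F$-local. Members of one channel are at distance at most two, and every other agent within distance two of $l$ lies in $A\cup B$. Hence $\{l\}$ is a component of $H_{A,B}$ for every signal on the graph. Likewise, $\{r\}$ is a component of $H_{A,C}$. No channel contains both $l$ and $r$. \hfill$\square$

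\section{Proof of Lemma~\ref{lem:forge}}\label{app:forge}
Fix an epoch $n\ge1$, an instant $t_s$ of epoch $n-1$, and cooperative agents $j,k$. Write $K=K_{j,s,k}$. Condition on all other randomness, including that of the adversary and of the signal. The channel of $j$ at $t_s$ is fixed before $K$ is drawn, so it is now determined. Suppose it contains $k$ and is hidden from $A$.

Only cooperative agents then hear $K$. They use it only to form the tag \eqref{eq:tag} and to run the checks at the end of epoch $n$. So $z=z_k(n)$ is determined by the conditioning. Every copy held at the end of epoch $n$ depends on $K$ only through $\theta=\langle K,(1,z)\rangle$.

Condition also on $\theta$. The copies are now determined, while the component of $K$ orthogonal to $(1,z)$ is still standard Gaussian. If a copy has statement $z'\ne z$, then $(1,z')$ is not parallel to $(1,z)$. Thus $\langle K,(1,z')\rangle$ has a density, and it equals the tag in that copy with probability zero. There are countably many keys and copies, which proves the lemma. \hfill$\square$

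The remaining arguments about Algorithm~\ref{alg} are deterministic on the event of Lemma~\ref{lem:forge}.

\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}
Cooperative agents accept $A$-copies only from cooperative agents, so these copies are true. By Assumption~\ref{as:win}, the set of cooperative agents holding the $A$-copy of $k$'s packet grows in each window until it is $V\setminus A$. This takes at most $N-1$ windows.

We prove the other claims by induction on $n$. Suppose that, in epoch $n$, every cooperative agent has $A$ live and holds the true references in its tables for $A$. This is the case for $n=0$. The true statement of each cooperative agent is then $A$-compatible for every cooperative agent.

It follows that (T1) does not reject $A$. Nor does (T2), because the $A$-copies are true and the two agents read the same key in every shared broadcast. A copy that passes the check in (T3), with $B=A$, has the true statement by Lemma~\ref{lem:forge}, so (T3) does not reject $A$ either. Thus $A$ stays live and the new table is true. \hfill$\square$

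\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}
The live sets of cooperative agents are constant during the epochs $m+1,\dots,m'$. Let $i$ be cooperative, let $B\in\Z_i(m+1)$, and let $k$ be linked to $i$ in $H_{A,B}$. We show that the true statement $z_k(n)$ is $B$-compatible for $i$ for some $n\in\{m+1,\dots,m'\}$.
\begin{itemize}
\item Suppose $i$ and $k$ are adjacent in $G_\infty$. Then $i$ hears $k$ directly in some such epoch $n$, and (T1) does not reject $B$.
\item Suppose they belong to a recurrent channel hidden from $A$. Choose $n$ so that it occurs in epoch $n-1$. Since (T2) does not reject $B$, the $B$-copy of $k$'s packet is $B$-compatible and passes the check for this broadcast. By Lemma~\ref{lem:forge}, its statement is $z_k(n)$.
\item Suppose they belong to a recurrent channel hidden from $B$, and choose $n$ in the same way. The $A$-copy of $k$'s packet is true by Lemma~\ref{lem:sound}, so it passes the check for this broadcast. Since (T3) does not reject $B$, its statement is $B$-compatible.
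\end{itemize}
Compatibility gives $B\in\Z_k(m+1)$ and $X_k^B(m)=X_i^B(m)$. We can now repeat the argument from $k$. Hence every agent in the component $L$ of $i$ in $H_{A,B}$ has $B$ live and holds the table $X_i^B(m)$. Likewise, every agent in the component $R$ of $j$ in $H_{A,C}$ has $C$ live and holds $X_j^C(m)$.

If some $a$ lies in $L\cap R$, both sides of \eqref{eq:overlap} equal $x_a(m)$. Otherwise there is a witness $a\in A\setminus(B\cup C)$. In one of the epochs $m+1,\dots,m'$, an agent of $L$ and an agent of $R$ hear the same statement from $a$. By (T1), it is $B$-compatible for the first and $C$-compatible for the second. Its reference for epoch $m$ therefore equals both sides of \eqref{eq:overlap}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
Let $[\underline x(n),\overline x(n)]$ be the range of the cooperative references. By Lemma~\ref{lem:sound}, it is one of the intervals in \eqref{eq:J}. The ranges are therefore nested and lie in $\mathcal S$. With $\xi_i=\tp_i+2v_i/\gamma$, the closed loop \eqref{eq:dyn}, \eqref{eq:ctrl} reads
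\begin{equation}\label{eq:filter}
\dot\xi_i=\tfrac\gamma2\big(x_i(n)-\xi_i\big),\qquad
\dot{\tp}_i=\tfrac\gamma2\big(\xi_i-\tp_i\big).
\end{equation}
So $\xi_i$, and then $\tp_i$, remain in $\mathcal S$. This proves (i).

Suppose Lemma~\ref{lem:overlap} applies to epoch $m$. The intervals in \eqref{eq:J}, over all cooperative agents, then intersect pairwise. Finitely many pairwise intersecting intervals have a common point $y$. Each $J_i(m)$ contains $y$ and lies in $[\underline x(m),\overline x(m)]$. Its midpoint thus lies between $(\underline x(m)+y)/2$ and $(y+\overline x(m))/2$, and
\[
\Delta(m+1)\le\Delta(m)/2 .
\]

There are at most $N|\Z|$ rejections by cooperative agents in the whole execution. For every $m$ after the last one, Lemma~\ref{lem:overlap} applies with $m'$ large enough. The references then converge to a common limit. By \eqref{eq:filter}, $\xi_i$ and $\tp_i$ converge to that limit and $v_i\to0$. This proves (ii).

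Under the hypothesis of (iii), we may take $m'=m+1$. Epoch $m$ then halves $\Delta$ unless a rejection occurs at the end of epoch $m+1$. This happens for at most $N|\Z|$ values of $m$. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:iid} and \ref{cor:BA}}\label{app:cor}
\emph{Random dropouts.}
Let $\kappa(G)\ge F+1$. Give the $h$-th window, $h\ge1$, a number $b_h$ of instants such that
\[
N^2(1-q)^{b_h}\le\frac{\varepsilon}{h(h+1)} .
\]
With probability at least $1-\varepsilon$, every edge of $G$ occurs in every window, and Assumption~\ref{as:win} then holds. The signal is almost surely selective. Theorems~\ref{thm:total} and \ref{thm:alg} give the claim.

If $\kappa(G)\le F$, let $A=B=C$ be a vertex cut of size at most $F$, and let $L,R$ be two components of $G-A$. The construction in Appendix~\ref{app:main} applies to every realization and every starting instant. It simply keeps the cut silent, and it gives the bound $2/3$.

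\emph{Exact agreement.}
Every channel of a periodic signal is recurrent. If the witness condition fails, use the three worlds of Appendix~\ref{app:main}, with the initial positions as input bits. Success in worlds $0$ and $1$ forces $L$ to output $0$ and $R$ to output $1$, so world $*$ fails.

If the condition holds, take the periods as windows, so that Theorem~\ref{thm:alg}(iii) applies. We use the rotating leader of \cite{BGP}. For each $D\in\Z$ in turn, the agents do the following.
\begin{enumerate}
\item They run Algorithm~\ref{alg} afresh for $N|\Z|+3$ epochs, with their current bits as initial references. The cooperative references then differ by at most $1/8$.
\item The agent of least index outside $D$ rounds its reference to a bit. This bit is relayed for one epoch as a $D$-copy.
\item Each agent sets its bit to $0$ if its reference is below $1/3$, and to $1$ if it is above $2/3$. Otherwise it takes the relayed bit, or $0$ if it has none.
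\end{enumerate}
Unanimity among the cooperative agents is preserved, because references stay in the range of their bits. When $D=A$, every cooperative agent receives the leader's true bit. If one of them has a reference below $1/3$, the leader's is below $1/2$. If one has a reference above $2/3$, the leader's is above $1/2$. So all adopt the leader's bit, and they remain unanimous afterward. \hfill$\square$

\end{document}
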